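# Dimension-Free Rates of Wasserstein Regret Minimization for Convex Costs With Uncertain Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many samples are needed by the Wasserstein *ex-ante* regret model of Cho and Yang and by its minimax surrogate. The costs are convex and Lipschitz in the decision, and their differences are Lipschitz in the uncertainty. They contain a linear term whose coefficients, the prices, can be transported freely in the Euclidean norm. With $N$ samples, we show that (i) for Wasserstein orders 1 and 2 and a Euclidean-type ground norm, both models have true regret $O(N^{-1/3}\log N)$ in every dimension, without uniform convergence; (ii) the exponent $1/3$ is optimal for the exact model and for the order-2 surrogate, however the radius is chosen; and (iii) with a suitably weighted additive ground norm, the order-1 surrogate attains the minimax rate $N^{-1/2}$ up to a logarithm, so it can be polynomially better than the model it approximates. For a fixed radius and prices confined to a polytope, we further show that approximating the population minimax regret within any constant factor requires, in the worst case, a sample size linear in the dimension.**

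***Index Terms*— Optimization, distributional robustness, regret, sample complexity.**

## I. Introduction

A decision computed from data is judged by its true *ex-ante* regret, which is its expected cost in excess of the optimum under the data-generating distribution. For convex Lipschitz costs, this quantity depends strongly on the method. Sample average approximation (SAA) can require a sample size linear in the dimension of the decision, because empirical costs need not converge uniformly with fewer samples [2]–[4]. Stochastic approximation and Tikhonov regularization attain the rate $N^{-1/2}$ in any dimension [2], [5].

Wasserstein distributionally robust optimization (DRO) minimizes the worst expected cost over a ball of distributions [6]. Cho and Yang [1] replace the cost by the *ex-ante* regret. They call the resulting problem the *exact* model and derive a *surrogate* from it by the minimax inequality. Their finite-sample guarantee requires the ball to contain the true distribution, which generally takes a radius of order $N^{-1/m}$ for uncertainty of large dimension $m$. Their consistency result assumes uniform convergence, under which SAA is consistent too. They leave the choice of radius open.

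Other work does not settle these issues. The bounds of [7] for cost-based DRO and of [8] for minimax regret learning depend on the complexity of the loss class. Fiechtner and Blanchet [9] show that the exact model agrees with SAA to first order in smooth problems with a unique solution, and that its objective is NP-hard to evaluate for max-affine costs. Nietert and Kuhn [10] prove minimax and finite-sample guarantees for least-squares regression. Bitar [11] shows that the *ex-post* model with linear costs penalizes the distance to the farthest feasible point.

To our knowledge, it was not known whether *ex-ante* regret minimization succeeds in the nonsmooth, high-dimensional problems where SAA fails. There is reason for doubt, since its benchmark is optimized on the same data and can overfit as badly as SAA. We answer this question for costs with freely transportable prices (Assumption 1). Our contributions are as follows:

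- First, for orders 1 and 2 and the quadratic ground norm defined below, both models have true regret $O(N^{-1/3}\log N)$. The constant depends only on a diameter and two Lipschitz constants (Theorem 1).
- Second, for order 1 and a suitably weighted additive norm, the surrogate has true regret $O(N^{-1/2}\log N)$. Its optimal value is a valid confidence bound at a radius of the same order (Theorem 2).
- Third, there is a two-stage linear program (LP) on which the exact model of every order, and the order-2 surrogate, incur regret $\Omega(N^{-1/3})$ at all radii simultaneously (Theorem 3). No radius selection rule can help, and the minimax interchange of [1] can improve the statistical rate.
- Fourth, for a fixed radius and polyhedral price support, no method finds a constant-factor approximate solution of the population regret problem from a dimension-free sample. Cost-based DRO has no such obstruction (Theorem 4).

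The main idea behind Theorem 1 is that the near-minimizers of either objective lie close to a line segment. The solution may slide along this segment when the data change, so uniform stability does not apply directly. We show that stability across the segment suffices. The argument adapts the dyadic sample splitting of [12], [13] and is related to hypothesis set stability [14]. Our lower bounds build on the random-subset constructions of [2], [3].

Section II introduces the models. Section III proves the guarantees, and Section IV proves the lower bounds.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $[t]_+:=\max\{t,0\}$, and $[N]:=\{1,\ldots,N\}$. The letters $C$ and $C_0$ denote absolute constants. The sample $S=(\hat\xi_1,\ldots,\hat\xi_N)$, with $N\ge2$, is drawn i.i.d. from $\mathbb P^\star$, and $\hat{\mathbb P}$ is its empirical distribution. The Wasserstein distance of order $p\in[1,\infty)$ is $W_p$. The radius $\varepsilon$ is always positive.

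## II. Regret Models

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, with diameter $D>0$. The uncertainty is $\xi=(c,\zeta)\in\Xi:=\mathbb R^n\times\mathcal Z$, where $\mathcal Z$ is a closed subset of a finite-dimensional space with an arbitrary norm $\|\cdot\|_{\mathcal Z}$. The cost and the cost difference are

$$f(x,\xi):=c^\top x+Q(x,\zeta),\qquad g(x,y,\xi):=f(x,\xi)-f(y,\xi).$$

*Assumption 1:* (i) For every $\zeta\in\mathcal Z$, $Q(\cdot,\zeta)$ is convex and $L$-Lipschitz on $\mathcal X$, and $|c|\le L$ holds $\mathbb P^\star$-a.s. (ii) For all $x,y\in\mathcal X$, $Q(x,\cdot)-Q(y,\cdot)$ is $\Lambda$-Lipschitz. (iii) The set $\Xi$ places no constraint on the price vector $c$.

We impose Assumption 1 everywhere except in Section IV-B. It covers two-stage LPs with uncertain first-stage prices, right-hand side uncertainty, and finite recourse cost. The true prices may be deterministic or zero, since (iii) concerns only the ambiguity set.

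We use either the *quadratic* or the *additive* ground norm,

$$\|\xi\|=\big(|c|^2+\|\zeta\|_{\mathcal Z}^2\big)^{1/2}\qquad\text{or}\qquad\|\xi\|=|c|+\|\zeta\|_{\mathcal Z}.$$

The first includes the Euclidean norm. For both, $g(x,y,\cdot)$ is Lipschitz with constant $K:=(D^2+\Lambda^2)^{1/2}$.

The *ex-ante* regret is $R^{\mathbf a}(x,\mathbb P):=\sup_{y\in\mathcal X}\mathbb E_{\mathbb P}[g(x,y,\xi)]$. We write $R(x):=R^{\mathbf a}(x,\mathbb P^\star)$ and $\hat R_0(x):=R^{\mathbf a}(x,\hat{\mathbb P})$. Following [1], the exact model minimizes over $x\in\mathcal X$ the function

$$\hat R^{\mathbf a}_{\varepsilon,p}(x):=\sup\big\{R^{\mathbf a}(x,\mathbb P):\ \mathbb P(\Xi)=1,\ W_p(\mathbb P,\hat{\mathbb P})\le\varepsilon\big\}.\tag{1}$$

The surrogate minimizes

$$\hat R_{\varepsilon,p}(x):=\inf_{\lambda\ge0}\ \varepsilon^p\lambda+H_p(x,\lambda),\tag{2}$$

where

$$H_p(x,\lambda):=\sup_{y\in\mathcal X,\ \xi_1,\ldots,\xi_N\in\Xi}\ \frac1N\sum_{i=1}^N\Big[g(x,y,\xi_i)-\lambda\|\xi_i-\hat\xi_i\|^p\Big].$$

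We first put both objectives in a common form. A *plan* is a random triple $(I,Y,\Delta)$ such that $I$ is uniform on $[N]$, the benchmark $Y\in\mathcal X$ is independent of $I$, and the displacement $\Delta=(\Delta_c,\Delta_\zeta)$ satisfies $\hat\xi_I+\Delta\in\Xi$ and $\mathbb E\|\Delta\|^p\le\varepsilon^p$. Its *payoff* at $x$ is $\mathbb E[g(x,Y,\hat\xi_I+\Delta)]$.

*Lemma 1:* The value $\hat R_{\varepsilon,p}(x)$ is the supremum of the payoff over all plans, and the infimum in (2) is attained. The value $\hat R^{\mathbf a}_{\varepsilon,p}(x)$ is the supremum over plans with constant $Y$.

*Proof:* The last statement follows from the definition of $W_p$ by couplings.

Let $v(t)$ be the supremum of the payoff when the budget $\varepsilon^p$ is replaced by $t\ge0$. This function is finite and nondecreasing. It is concave because two plans can be mixed by an independent coin. Conditioning on $Y$ shows that every payoff is at most $H_p(x,\lambda)+\lambda\mathbb E\|\Delta\|^p$. Hence $v(\varepsilon^p)\le\hat R_{\varepsilon,p}(x)$.

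Conversely, let $\lambda\ge0$ be a supergradient of $v$ at $\varepsilon^p$. Each choice of $(y,\xi_1,\ldots,\xi_N)$ is a plan for a budget equal to its own transport cost. Therefore

$$H_p(x,\lambda)\le\sup_{t\ge0}\,[v(t)-\lambda t]=v(\varepsilon^p)-\lambda\varepsilon^p.\qquad\blacksquare$$

By Lemma 1, both objectives are convex and Lipschitz in $x$, so both models have solutions. Since $\mathbb E\|\Delta\|\le\varepsilon$ and $Y$ is independent of $I$, we also have

$$\hat R_0\le\hat R^{\mathbf a}_{\varepsilon,p}\le\hat R_{\varepsilon,p}\le\hat R_0+K\varepsilon.\tag{3}$$

## III. Performance Guarantees

Let $x^\star$ minimize $R$, so that $R(x)=\mathbb E_{\mathbb P^\star}[g(x,x^\star,\xi)]$. All samples below are taken to satisfy $|\hat c_i|\le L$, which holds almost surely. Then $|g(x,y,\hat\xi_i)|\le2L|x-y|$.

### A. Both Models With the Quadratic Norm

In this subsection, $p\in\{1,2\}$ and the ground norm is quadratic. We let $J_S$ denote either (1) or (2) for the sample $S$. First, we describe the sublevel sets of $J_S$.

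*Lemma 2:* For every $\gamma>0$, there is a line segment in $\mathcal X$ such that every point of $\mathcal A:=\{x\in\mathcal X:J_S(x)\le\min J_S+\gamma\}$ lies within distance $h:=15\sqrt{K\gamma/\varepsilon}$ of it.

*Proof:* We may assume that $\gamma\le K\varepsilon$, since otherwise $h\ge D$. Take any $x_1,x_2,x_3\in\mathcal A$, and let $\bar x$ be their mean. Choose a plan, with constant $Y$ in the case of (1), whose payoff at $\bar x$ is at least $\min J_S-\gamma$.

Let $\ell_Y$ be the line through $\bar x$ and $Y$, or a fixed line through $\bar x$ if $Y=\bar x$. Projecting $\Delta_c$ onto the direction of $\ell_Y$ preserves the payoff at $\bar x$ and does not increase $\|\Delta\|$. We therefore assume that $\Delta_c$ is parallel to $\ell_Y$. The functions

$$A(x):=\mathbb E[g(x,Y,\hat\xi_I+\Delta)],\qquad A_0(x):=\mathbb E[g(x,Y,\hat\xi_I)]$$

are convex. They satisfy $A(\bar x)\ge\min J_S-\gamma$ and $A_0(\bar x)\ge A(\bar x)-K\varepsilon$.

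Next, we modify the plan separately for each $x_j$. Set $s:=\sqrt{\gamma/(K\varepsilon)}\le1$ and $\theta:=1/(1+s^2)$. Let $T:=\varepsilon$ if $p=2$, and $T:=\|\Delta\|+\varepsilon-\mathbb E\|\Delta\|$ if $p=1$. In both cases, $T\ge0$, $\mathbb E T=\varepsilon$, and

$$\mathbb E\big(\|\Delta\|^2+s^2T^2\big)^{p/2}\le(1+s^2)\varepsilon^p.\tag{4}$$

Let $d_j:=\operatorname{dist}(x_j,\ell_Y)$. Let $w_j$ be the unit vector orthogonal to $\ell_Y$ that points from $\ell_Y$ to $x_j$, with $w_j:=0$ if $d_j=0$. Using an independent coin, replace $\Delta$ by $\Delta+(sTw_j,0)$ with probability $\theta$, and by $0$ otherwise. Since $w_j\perp\Delta_c$, (4) shows that the result is a plan. Its benchmark is unchanged, and $w_j^\top(x_j-Y)=d_j$. Thus

$$\min J_S+\gamma\ge J_S(x_j)\ge\theta A(x_j)+(1-\theta)A_0(x_j)+\theta s\,\mathbb E[Td_j].$$

Averaging over $j$ and using convexity, we obtain

$$\frac13\,\mathbb E[T(d_1+d_2+d_3)]\le\frac{2\gamma+(1-\theta)K\varepsilon}{\theta s}=\frac{2\gamma(1+s^2)}{s}+sK\varepsilon\le5\sqrt{\gamma K\varepsilon}.$$

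As $\mathbb ET=\varepsilon$, some realization of $\ell_Y$ satisfies $d_1+d_2+d_3\le h$. Among the projections of the three points onto this line, one lies between the other two. Hence one vertex of the triangle $x_1x_2x_3$ is within distance $h$ of the opposite side.

Finally, let $x_1,x_2$ attain the diameter of $\mathcal A$, and let $x_3\in\mathcal A$ be arbitrary. Then $[x_1,x_2]$ is a longest side of the triangle. The altitude onto it is the shortest one, and its foot lies in $[x_1,x_2]$. Therefore $\operatorname{dist}(x_3,[x_1,x_2])\le h$. ■

We next bound the effect of the data on the objective.

*Lemma 3:* If $S$ and $S'$ differ in at most $k$ entries, then $|J_S-J_{S'}|\le4LDk/N$ on $\mathcal X$.

*Proof:* Given a plan for $S$, set $\Delta_\zeta$ to zero whenever $I$ indexes a changed entry. This yields a plan for $S'$ with the same benchmark. In the payoff, the term $\Delta_c^\top(x-Y)$ is unchanged. The remaining terms sum to a number in $[-2LD,2LD]$, and they change with probability at most $k/N$. The statement follows by symmetry. ■

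The two lemmas control the solution only in the directions across a segment. Our main result shows that this is enough.

*Theorem 1:* Let $p\in\{1,2\}$, let the ground norm be quadratic, and let $\alpha\in(0,1)$. For either model and any $\varepsilon>0$, with probability at least $1-\alpha$, every solution $\hat x$ satisfies

$$R(\hat x)\le K\varepsilon+CL\left(\sqrt{\frac{KLD}{N\varepsilon}}\,\log N+\frac D{\sqrt N}\right)\sqrt{\log\frac N\alpha}.\tag{5}$$

In particular, the radius $\varepsilon=LN^{-1/3}\log N$ gives $R(\hat x)=O(KLN^{-1/3}\log N)$ with probability at least $1-1/N$.

*Proof:* Define $e_i(x):=R(x)-g(x,x^\star,\hat\xi_i)$. This function is $4L$-Lipschitz and vanishes at $x^\star$. By (3), $\hat R_0(\hat x)\le\min J_S\le K\varepsilon$. Hence

$$R(\hat x)\le K\varepsilon+\frac1N\sum_{i=1}^Ne_i(\hat x).\tag{6}$$

Split $[N]$ recursively into halves whose sizes differ by at most one, until only singletons remain. This produces a tree of $2N-1$ blocks, of depth at most $\lceil\log_2N\rceil$. The parent $B^+$ of a nonroot block $B$ satisfies $|B^+|\le3|B|$.

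Draw an independent copy of $S$. Let $S^B$ be $S$ with the entries in $B$ replaced by their copies. By Lemma 3, every solution $\hat x$ for $S$ satisfies

$$J_{S^B}(\hat x)\le\min J_{S^B}+8LD|B|/N.$$

Apply Lemma 2 to $S^B$ with $\gamma=8LD|B|/N$, and let $\Gamma_B$ consist of $N+1$ equally spaced points on the resulting segment. This set depends only on $S^B$. For every solution $\hat x$, there is a point $\pi_B\in\Gamma_B$ with

$$|\hat x-\pi_B|\le\beta\sqrt{|B|},\qquad\beta:=43\sqrt{\frac{KLD}{N\varepsilon}}+\frac DN.\tag{7}$$

Since $43>15\sqrt8$, the segment can be taken as the first suitable member of a fixed countable dense family, which makes its choice measurable. For the root $B=[N]$, we set $\Gamma_{B^+}:=\{x^\star\}$ and $\pi_{B^+}:=x^\star$.

The pair $(\Gamma_B,\Gamma_{B^+})$ is independent of $(\hat\xi_i)_{i\in B}$. Let $t:=\log(2N(N+1)^2/\alpha)$. We apply Hoeffding's inequality conditionally on this pair and take a union bound. With probability at least $1-\alpha$,

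$$\sum_{i\in B}\big[e_i(a)-e_i(b)\big]\le2L|a-b|\sqrt{2|B|t}\tag{8}$$

holds for all blocks $B$ and all $(a,b)\in\Gamma_B\times\Gamma_{B^+}$.

Telescoping along the path from the root to each singleton gives

$$\sum_{i=1}^Ne_i(\hat x)=\sum_{i=1}^N\big[e_i(\hat x)-e_i(\pi_{\{i\}})\big]+\sum_B\sum_{i\in B}\big[e_i(\pi_B)-e_i(\pi_{B^+})\big].$$

By (7), the first sum is at most $4L\beta N$. By (8), the root contributes at most $2LD\sqrt{2Nt}$. For any other block, (7) gives $|\pi_B-\pi_{B^+}|\le3\beta\sqrt{|B|}$, so that block contributes at most $6L\beta|B|\sqrt{2t}$. The sizes of the nonroot blocks sum to at most $N\lceil\log_2N\rceil$. Therefore

$$\frac1N\sum_{i=1}^Ne_i(\hat x)\le4L\beta+2LD\sqrt{2t/N}+6L\beta\sqrt{2t}\,\lceil\log_2N\rceil.$$

Substituting this into (6) proves (5). ■

*Remark 1:* Neither SAA nor cost-based DRO has such a guarantee under Assumption 1. To adapt an example of [2], let $\mathcal X$ be the probability simplex in dimension $2^N$. Let $Q(x,\zeta)=\max_j[x_j-\zeta_j]_+$, where $c=0$ and the $\zeta_j$ are independent fair bits under $\mathbb P^\star$. With probability at least $1/e$, exactly one coordinate of $\zeta$ equals one in every sample. The corresponding vertex is then the unique SAA solution, and its true regret is at least $1/2-2^{-N}$.

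Now add a term $M\zeta_0$ to $Q$, where $\zeta_0\in\mathbb R$ vanishes under $\mathbb P^\star$. This changes neither regret model. For the Euclidean ground norm, the worst-case expected cost exceeds the SAA cost by an amount in $[\varepsilon M,\varepsilon\sqrt{M^2+2}]$. Hence, for any given radius, the DRO solutions approach the same vertex as $M\to\infty$.

### B. The Surrogate With the Additive Norm

We now show that the surrogate can attain a faster rate. We use the following result of [13]. Suppose that a loss takes values in $[0,M]$, and that replacing one sample changes the loss of a decision rule by at most $\gamma$ at every point. Then, for $\alpha\le1/3$, with probability at least $1-\alpha$, the expected and empirical losses of the rule differ by at most

$$C\Big(\gamma\log N\log\tfrac1\alpha+M\sqrt{\tfrac1N\log\tfrac1\alpha}\Big).\tag{9}$$

*Theorem 2:* Let $p=1$, let the ground norm be additive, and suppose that $\Lambda\le D/2$. If $\alpha\in(0,1)$ and $\varepsilon\ge C_0L\log(N/\alpha)/\sqrt N$, then, with probability at least $1-\alpha$, every solution $\hat x$ of the surrogate satisfies

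$$R(\hat x)\le\hat R_{\varepsilon,1}(\hat x)\le D\varepsilon.$$

*Proof:* Let $\rho(x):=\max_{y\in\mathcal X}|x-y|$, which lies in $[D/2,D]$. If $\lambda<\rho(x)$, unbounded price shifts give $H_1(x,\lambda)=\infty$. If $\lambda\ge\rho(x)$, each $g(x,y,\cdot)$ is $\lambda$-Lipschitz, so $H_1(x,\lambda)=\hat R_0(x)$. Hence

$$\hat R_{\varepsilon,1}=\hat R_0+\varepsilon\rho.\tag{10}$$

This is the regularizer found in [11] for the linear *ex-post* model. Evaluating (10) at an SAA solution proves the second inequality.

With $s:=\rho(\hat x)$, we have $\rho\le\rho^2/(2s)+s/2$, with equality at $\hat x$. Thus $\hat x$ minimizes $\hat R_0+\kappa\rho^2$ for some $\kappa\in[\varepsilon/(2D),\varepsilon/D]$. Since $\rho^2-|\cdot|^2$ is convex, this objective is $2\kappa$-strongly convex. We denote its unique minimizer by $x_\kappa$.

As in the stability analysis of [2], adding a $G$-Lipschitz function to the objective moves its minimizer by at most $G/\kappa$. Replacing one sample therefore moves $x_\kappa$ by at most $8LD/(N\varepsilon)$. Changing $\kappa$ by at most $\varepsilon/(2DN)$ moves it by at most $2D/N$, because $\rho^2$ is $2D$-Lipschitz.

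Apply (9) to the loss $g(x_\kappa,x^\star,\xi)+2LD$, with $M=4LD$ and $\gamma=16L^2D/(N\varepsilon)$, at $N+1$ equally spaced values of $\kappa$. A union bound shows that, with probability at least $1-\alpha$,

$$R(\hat x)\le\hat R_0(\hat x)+CLD\left(\frac{L\log^2(N/\alpha)}{N\varepsilon}+\sqrt{\frac{\log(N/\alpha)}N}\right).$$

For large enough $C_0$, the last term is at most $\varepsilon D/2\le\varepsilon\rho(\hat x)$. The first inequality now follows from (10). ■

The condition $\Lambda\le D/2$ can always be met by rescaling $\|\cdot\|_{\mathcal Z}$. Theorem 2 gives the confidence bound of [1, Proposition 3] at a dimension-free radius. Its rate is optimal up to the logarithm, since no method improves on $LD/\sqrt N$ in the worst case, even for linear costs [15].

## IV. Performance Limits

Both constructions in this section use the following fact. If $\mu^2\ge4(\log M)/d$, then $\mathbb R^d$ contains a set $\mathcal W$ of $M$ unit vectors with

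$$|w^\top w'|\le\mu\quad\text{for all distinct }w,w'\in\mathcal W.\tag{11}$$

Indeed, by Hoeffding's inequality, independent uniform vectors in $\{\pm d^{-1/2}\}^d$ violate (11) with probability less than $M^2e^{-d\mu^2/2}\le1$.

### A. No Radius Improves the Exponent

The instance below has one benchmark that fits the sample better than its rivals by a margin of order $1/N$. This margin is enough to pull the decision a distance of order $(N\varepsilon)^{-1/2}$ in a direction that overfits.

*Theorem 3:* For every $N$, there is a two-stage LP satisfying Assumption 1, with $n=24N+1$, $D\le3$, $L=2$, and $\Lambda\le D/2$, that has the following property for either ground norm. With probability at least $1/e$,

$$R(\hat x)\ge N^{-1/3}/128\tag{12}$$

holds simultaneously for all $\varepsilon>0$, all solutions $\hat x$ of the exact model of any order, and all solutions of the surrogate of order 2.

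Moreover, for every $N$ and $\varepsilon$, there is such an LP on which, with probability at least $1/e$, every solution of the exact model with radius $\varepsilon$ satisfies

$$R(\hat x)\ge\tfrac1{128}\min\big\{1,\max\{\varepsilon,(N\varepsilon)^{-1/2}\}\big\}.\tag{13}$$

*Proof:* Fix $\delta\in(0,1/4]$ and $\tau\in(0,1]$. Choose $\mathcal W\subset\mathbb R^{12N}$ of size $2^N$ satisfying (11) with $\mu=1/2$. Write $x=(a,b,u)$, and let

$$\mathcal X:=\operatorname{conv}\big(\{0\}\cup\{(\pm w,\delta w):w\in\mathcal W\}\big)\times[0,1].$$

With $\sigma:=\delta^2/1400$, let $\mathcal Z:=[0,1/\sigma]^{\mathcal W}$ carry the Euclidean norm, and define

$$Q(x,\zeta):=\tau u+\max_{w\in\mathcal W}\Big[\max\big\{|w^\top a|-\tfrac12,\ w^\top b-\tfrac\delta2\big\}-\sigma\zeta_w\Big]_+.$$

This is the value of an LP with right-hand side uncertainty. Assumption 1 holds with $L=2$ and $\Lambda=2\sigma$, and $2\le D\le3$.

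Under $\mathbb P^\star$, let $c=0$, and let the $\zeta_w$ be independent and uniform on $\{0,1/\sigma\}$. We call $w$ *active* when $\zeta_w=0$. The bracket of an inactive $w$ is zero. Since $Q\ge0$ and $Q(0,\cdot)=0$,

$$R(x)\ge\tau u,\qquad R(x)\ge\tfrac12\big(w^\top b-\tfrac\delta2\big)\quad\text{for all }w\in\mathcal W.\tag{14}$$

With probability $(1-2^{-N})^{2^N-1}\ge1/e$, exactly one vector $w^\ast$ is inactive in every sample. We work on this event.

*Step 1: Reduction.* Let $\hat f(x):=\frac1N\sum_iQ(x,\hat\zeta_i)$, and for $\kappa>0$ define

$$\Phi(x):=\hat f(x)+\max_{y\in\mathcal X}\big\{\kappa\,\omega(|x-y|^2)-\hat f(y)\big\}.$$

For the exact model, take $\omega(t)=\sqrt t$ and $\kappa=\varepsilon$. Shifting all prices gives $\hat R^{\mathbf a}_{\varepsilon,p}\ge\Phi$, and Lipschitz continuity gives $\hat R^{\mathbf a}_{\varepsilon,p}\le\Phi+\Lambda\kappa$.

For the surrogate of order 2, let $\lambda$ attain the infimum in (2) at $\hat x$. Then $\lambda>0$ because $H_2(\cdot,0)=\infty$, and $\hat x$ minimizes $H_2(\cdot,\lambda)$. Take $\omega(t)=t$ and $\kappa=1/(4\lambda)$. The best net gain from displacing one sample lies between $\kappa|x-y|^2$ and $\kappa(|x-y|+\Lambda)^2$. Hence $\Phi\le H_2(\cdot,\lambda)\le\Phi+7\Lambda\kappa$.

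In all cases, the solution $\hat x=(a,b,u)$ satisfies

$$\Phi(\hat x)\le\min\Phi+\kappa\delta^2/100.\tag{15}$$

Both choices of $\omega$ are increasing, with $\omega'\ge1/6$ on $(0,9]$ and $\omega'\le1$ on $[1,\infty)$.

*Step 2: If $\kappa\le1/(16N\delta^2)$, then $R(\hat x)\ge\delta/8$.* We compare $\hat x$ with $x^\circ:=(0,\delta w^\ast,u)\in\mathcal X$, for which $\hat f(x^\circ)=\tau u$. For any $y=(a',b',u')\in\mathcal X$, put

$$r:=|a'|^2+|b'-\delta w^\ast|^2\le1+4\delta^2.$$

Suppose first that $|w^\top a'|\le3/4$ for all $w\ne w^\ast$. Write $(a',b')$ as a convex combination of the generating points, with total weight $1-t$ on $(\pm w^\ast,\delta w^\ast)$. Taking the inner product of its first component with $a'$ gives $|a'|^2\le1-t+3t/4$. Moreover, $|b'-\delta w^\ast|\le2\delta t$. Hence $r\le1-t/4+4\delta^2t^2\le1$.

Otherwise, some $w\ne w^\ast$ has $|w^\top a'|>3/4$. This vector is active in at least one sample, so

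$$\hat f(y)\ge\tau u'+1/(4N)\ge\tau u'+4\kappa\delta^2.$$

Together, the two cases give

$$\Phi(x^\circ)\le\tau u+\max_{u'\in[0,1]}\big\{\kappa\,\omega\big(1+(u-u')^2\big)-\tau u'\big\}.$$

On the other hand, the benchmarks $(\pm w^\ast,\delta w^\ast,u')$ have empirical cost $\tau u'$, and one of the two signs gives $|a\mp w^\ast|\ge1$. Thus

$$\Phi(\hat x)\ge\tau u+\max_{u'\in[0,1]}\big\{\kappa\,\omega\big(1+|b-\delta w^\ast|^2+(u-u')^2\big)-\tau u'\big\}.$$

It follows that $\Phi(\hat x)-\Phi(x^\circ)\ge\kappa|b-\delta w^\ast|^2/6$. By (15), $|b-\delta w^\ast|\le\delta/4$. Now (14) with $w=w^\ast$ gives $R(\hat x)\ge\delta/8$.

*Step 3: If $\kappa\ge32\tau$, then $R(\hat x)\ge\tau/4$.* Suppose that $u\le1/4$. Fix $(a',b')$, and put $r:=|a-a'|^2+|b-b'|^2$. The part of $\Phi$ that involves the last coordinates is

$$\max_{u'\in[0,1]}\big\{\tau(u-u')+\kappa\,\omega\big(r+(u-u')^2\big)\big\}.$$

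Choosing $u'=1$ shows that it is at least $\kappa\omega(r+9/16)-\tau$. If $u$ is replaced by $1/2$, it is at most $\kappa\omega(r+1/4)+\tau/2$. This holds for every $(a',b')$, so

$$\Phi(\hat x)-\Phi(a,b,\tfrac12)\ge\tfrac5{96}\kappa-\tfrac32\tau\ge\tfrac1{192}\kappa.$$

This contradicts (15). Hence $u>1/4$, and (14) gives $R(\hat x)\ge\tau/4$.

*Step 4: Choice of parameters.* For (12), take $\delta=N^{-1/3}/4$ and $\tau=N^{-1/3}/32$. Step 2 covers $\kappa\le N^{-1/3}$, and Step 3 covers $\kappa\ge N^{-1/3}$. For (13), take $\delta=\frac14\min\{1,(N\varepsilon)^{-1/2}\}$ and $\tau=\min\{1,\varepsilon\}/32$. Both steps then apply with $\kappa=\varepsilon$. ■

Bound (13) matches (5) at every radius, up to logarithms. Thus, in the setting of Theorem 1, the best worst-case radius of the exact model is of order $N^{-1/3}$, again up to logarithms. The familiar radius $N^{-1/2}$ can give regret of order $N^{-1/4}$. Because (12) holds for all radii at once, it also covers cross-validation and every other data-dependent choice.

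The instance satisfies the hypotheses of Theorem 2 as well. For the same family of Wasserstein balls, the surrogate therefore has regret $O(N^{-1/2}\log N)$ with high probability, while the exact model has regret $\Omega(N^{-1/3})$ with constant probability. Equation (10) explains the difference: after the minimax interchange, the regularizer no longer depends on the data.

### B. A Fixed Radius

When the ball models a distribution shift, the radius stays fixed. The target is then a minimizer of the population objective

$$R^{\mathbf a}_{\varepsilon,p}(x):=\sup\big\{R^{\mathbf a}(x,\mathbb P):\ \mathbb P(\Xi)=1,\ W_p(\mathbb P,\mathbb P^\star)\le\varepsilon\big\}.$$

In this subsection, we drop Assumption 1-(iii) and confine the prices to a polytope. The following limit applies to every method.

*Theorem 4:* Let $n\ge64(N+4)$, $p\ge1$, and $\varepsilon\in(0,1/2]$, and use either ground norm. There is a two-stage LP with compact polytopes $\mathcal X\subset\mathbb R^n$ and $\Xi$, and with $D\le2$, $L=1$, $\Lambda\le1$, and $|f|\le2$, that has the following property. For every possibly randomized rule $S\mapsto\hat x\in\mathcal X$, there is a distribution $\mathbb P^\star$ such that

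$$\min_{x\in\mathcal X}R^{\mathbf a}_{\varepsilon,p}(x)\le4\sqrt{\frac{N+4}{n}},$$

while $R^{\mathbf a}_{\varepsilon,p}(\hat x)\ge\varepsilon/2$ with probability at least $3/4$.

*Proof:* Choose $\mathcal W\subset\mathbb R^n$ of size $M=2^{N+4}$ satisfying (11) with $\mu:=2\sqrt{(N+4)/n}\le1/4$. Let

$$\mathcal X:=\operatorname{conv}(\{0\}\cup\mathcal W),\qquad\Xi:=\big(-\tfrac12\mathcal X\big)\times[0,1/\mu]^{\mathcal W},$$

with the Euclidean norm on $\zeta$, and let $Q(x,\zeta):=\max_w[w^\top x-\mu-\mu\zeta_w]_+$. For $v\in\mathcal W$, define $\mathbb P_v$ by setting $c=0$ and $\zeta_v=1/\mu$, with the other coordinates independent and uniform on $\{0,1/\mu\}$. Suppose that $\mathbb P^\star=\mathbb P_v$. Then $Q(v,\zeta)=0$ almost surely.

First, we bound the regret of the decision $v$. Fix $y\in\mathcal X$, and let $t:=\max_{w\ne v}[w^\top y-\mu]_+$. Then $\mathbb E_{\mathbb P_v}[Q(y,\zeta)]\ge t/2$. Checking the generating points of $\mathcal X$ shows that $z^\top(y-v)\le t+2\mu$ for all $z\in\mathcal X$.

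Any $\mathbb P$ in the ball has mean price $-z/2$ for some $z\in\mathcal X$. It changes the expectation of each $Q(x,\cdot)$ by at most $\mu\varepsilon$. Hence

$$\mathbb E_{\mathbb P}[g(v,y,\xi)]\le\tfrac12(t+2\mu)-\tfrac12t+2\mu\varepsilon\le2\mu.$$

This proves the bound on the optimal value.

Next, shift the price to $-\varepsilon v$ and use the benchmark $v$. Since $Q\ge0$, this gives

$$R^{\mathbf a}_{\varepsilon,p}(x)\ge\varepsilon(1-v^\top x)\quad\text{for all }x\in\mathcal X.\tag{16}$$

Fix a representation of $x$ as a convex combination of the generating points. If $w^\top x>1/2$, then $w$ has weight greater than $1/4$ in it. At most three vectors of $\mathcal W$ can have this property.

Finally, draw $v$ uniformly from $\mathcal W$. Given the sample, $v$ is uniform on the set $U$ of vectors that are inactive in every sample. The variable $|U|-1$ is binomial with parameters $M-1$ and $2^{-N}$, so $\mathbb E[1/|U|]\le2^N/M=1/16$. Therefore $v^\top\hat x>1/2$ with probability at most $3/16$. The same bound holds for some fixed $v$, and (16) completes the proof. ■

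Consequently, for any $\chi\ge1$, guaranteeing $R^{\mathbf a}_{\varepsilon,p}(\hat x)\le\chi\min R^{\mathbf a}_{\varepsilon,p}+\varepsilon/4$ with probability $1/2$ on all such LPs requires $N+4\ge\varepsilon^2n/(256\chi^2)$.

Cost-based DRO behaves differently on the same instances. By duality [6, Th. 7], it minimizes over $x\in\mathcal X$ and $\nu\ge0$ the expectation of the jointly convex function

$$\nu+\sup_{\xi'\in\Xi}\big\{f(x,\xi')-\nu\varepsilon^{-p}\|\xi'-\xi\|^p\big\}.$$

For $\eta\in(0,1]$, restricting $\nu$ to $[\eta,4+\eta]$ loses at most $\eta$, since $|f|\le2$. On this interval, the function is $O(1/\eta)$-Lipschitz in $(x,\nu)$. Stochastic approximation [5] therefore reaches expected accuracy $2\eta$ with $O(\eta^{-4})$ samples in every dimension. Theorem 4 is thus a statistical counterpart of the computational separation in [9].

## V. Concluding Remarks

For convex Lipschitz costs with freely transportable prices, we showed that Wasserstein *ex-ante* regret minimization does not need uniform convergence. With the quadratic ground norm, the dimension-free exponent is $1/3$ for the exact model of orders 1 and 2 and for the order-2 surrogate. With a suitably weighted additive norm, the order-1 surrogate attains the exponent $1/2$, which the exact model cannot reach.

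Several questions remain. Our upper bounds use price transport in an essential way, and they leave a logarithmic gap. For the order-1 surrogate with the quadratic norm, we proved only an upper bound. The instances in Theorem 3 have a decision dimension linear in $N$ but exponentially many uncertain parameters. It would be useful to know whether the exponent $1/3$ persists for LPs of polynomial size.
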